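\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{Sharp Convergence of Augmented Lagrangian Physics-Informed Neural Networks without Derivative Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Augmented Lagrangian physics-informed neural networks (AL-PINNs) enforce initial and boundary conditions by an $L^2$ penalty and a multiplier. Son, Cho and Hwang proved that their quasi-minimizers converge weakly for the Helmholtz, viscous Burgers and Klein--Gordon equations, assuming that derivatives of the traces of the networks stay bounded. We determine how much of this assumption is needed. For the Helmholtz and Burgers equations it can be dropped, and the convergence is strong, with an error linear in the residuals. For the Burgers equation, both the norms of the error and the exponent $2$ of the penalty are optimal. For the Klein--Gordon equation with an odd power $u^k$, $k\ge3$, the assumption cannot be dropped: in every dimension, every function in $L^2$ is a limit of networks whose loss tends to zero, and a single sequence of quasi-minimizers can accumulate at all of them. In one space dimension we find the threshold. A bound on the traces in $L^r$ guarantees convergence if and only if $r>k$, and one additional $L^k$ penalty gives convergence with no bound at all.
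\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

A physics-informed neural network (PINN) \cite{raissi} approximates the solution of a partial differential equation by making the residuals of the equation and of the data small in $L^2$. The $L^2$ norm is easy to sample, but it is weaker than the trace norms that appear in energy estimates. For a nonlinear equation, it is therefore not clear that a small loss forces a small error.

Son, Cho and Hwang \cite{son} introduced AL-PINNs, which add a Lagrange multiplier for the data to the loss. Their main theorem says that quasi-minimizers over growing classes of networks converge to the solution, weakly in a Sobolev space and hence strongly in $L^2$. It covers the Helmholtz equation on a rectangle, and the viscous Burgers and cubic Klein--Gordon equations on an interval. It gives no rate, and its proof uses two hypotheses on the iterates, stated in the appendix of \cite{son}. First, derivatives of order one or two of the initial and boundary values of the networks are assumed to be bounded throughout training. Second, the penalty parameter must exceed a quantity that depends on the iterates, from which it is deduced that the norms of the multipliers decrease. The first hypothesis is the more serious one, since nothing in the loss controls these derivatives.

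In this paper, we prove a convergence theorem without derivative bounds and show that it is sharp. In Section \ref{sec2}, we give conditions, which can be imposed in advance, under which the inexact multiplier iteration drives all residuals to zero. In Section \ref{sec3}, we convert residuals into errors with constants that do not depend on the network, and obtain the main result, Theorem \ref{main}. For the Burgers equation, the $L^2$ penalty is critical under scaling and turns out to be just strong enough. For the Klein--Gordon equation with nonlinearity $u^k$, the critical norm is $L^k$. In Section \ref{sec4}, we show that neither exponent can be lowered. The failure for the Klein--Gordon equation is complete: a vanishing $L^2$ loss gives no information about the limit of the networks (Theorem \ref{density}).

\subsection{Related works}

\textbf{Multiplier methods for PINNs.}
The closest result after \cite{son} is due to Makridakis, Pim and Pryer \cite[Theorem 4.4]{uzawa}; see also the survey \cite{survey}. They treat a linear elliptic equation with exact minimization over $H^2$, and prove convergence in $H^s$ for $s<1/2$. In our notation, their step size condition is $\eta<4\beta-4$. Inexact Uzawa iterations for variational problems are studied in \cite{runn}. Our treatment of the multiplier adapts the classical argument with summable errors \cite{rock}. Convexity is not needed here because the exact multiplier is zero.

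\textbf{Error estimates with $L^2$ penalties.}
For linear equations, estimates in $H^{1/2}$ and $L^2H^{1/2}$ with network-independent constants are known \cite{mz,zmm,ggm}. In particular, we claim no novelty for the Helmholtz estimate in Lemma \ref{helm}. For nonlinear equations, the bounds of \cite{mm} have constants that depend on the network. Akram et al.\ \cite{akram} treat Burgers equations in two and three dimensions by lifting the boundary error to a Sobolev space; their stationary estimate for the $L^2$ penalty assumes an $H^2$ bound on the network. Stationary conservation laws are studied in \cite{eto}. There, minimizing sequences converge to the solution in the viscous case, while in the inviscid transonic case the infimum of the loss is positive and the limit is wrong. Error bounds for semilinear wave equations appear in \cite{qian,lbk}, and \cite{jiao} stabilizes the loss for the wave equation with $H^1$ penalties. We know of no earlier result that identifies the critical penalty for the time-dependent Burgers or Klein--Gordon equation.

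\textbf{Nonlinear equations with rough data.}
Our Burgers estimate uses the scale-invariant space-time norms of Fabes, Jones and Rivi\`ere \cite{fjr}. The role of $L^k$ for the one-dimensional wave equation is visible in the well-posedness and ill-posedness results of Christ, Colliander and Tao \cite{cct}; see also \cite{fo}. Those ill-posedness results concern discontinuity and norm inflation, whereas we prescribe the limit on a whole space-time domain. Our construction combines three known ideas: correctors from geometric optics \cite{jmr}, intermittent oscillations from convex integration \cite{bv}, and the saturation argument of Agrachev and Sarychev \cite{as}. Convex integration has been used to construct non-unique weak solutions of semilinear wave equations in \cite{qz}.

\section{Preliminaries and Methods}\label{sec2}

\subsection{Preliminaries}

We consider three problems of the form
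\begin{equation}\label{pde}
Nu=f\ \text{ in }Q,\qquad Tu=g .
\end{equation}
In each of them, $T$ takes values in an $L^2$ space $Y$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$, and we assume that a solution $u$ exists in the space $X$ given below. The domain $\Omega\subset\R^d$ is bounded and Lipschitz. For the evolution equations,
\[
Q=(0,\tau)\times\Omega,\qquad \Gamma=(\{0\}\times\Omega)\cup((0,\tau)\times\partial\Omega),
\]
and $L^pL^q$ and $L^2H^s$ stand for $L^p(0,\tau;L^q(\Omega))$ and $L^2(0,\tau;H^s(\Omega))$. Smooth and $C^2$ functions on $\bar Q$ are restrictions of such functions on the whole space.

\textbf{Helmholtz equation.} Here $Q=\Omega$, the boundary $\Gamma=\partial\Omega$ is connected, $\kappa^2$ is not a Dirichlet eigenvalue of $-\Delta$, and
\[
Nw=\Delta w+\kappa^2w,\qquad Tw=w|_\Gamma,\qquad X=H^2(\Omega).
\]

\textbf{Viscous Burgers equation.} Here $\Omega=(0,1)$, $\nu>0$, and
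\[
Nw=w_t+ww_x-\nu w_{xx},\qquad Tw=w|_\Gamma,\qquad X=L^2H^2\cap H^1(0,\tau;L^2).
\]
Recall that $X\subset C(\bar Q)$.

\textbf{Klein--Gordon equation.} Here $k\ge3$ is odd, $m\in\R$, $\gamma\neq0$, $\Box=\partial_t^2-\Delta$, and
\[
Nw=\Box w+mw+\gamma w^k,\qquad Tw=(w|_\Gamma,\,w_t(0,\cdot)),\qquad X=C^2(\bar Q).
\]

Let $A_1\subset A_2\subset\cdots$ be nonempty sets of smooth functions whose union is dense in $C^2(\bar Q)$, and hence in $X$. By \cite[Theorem 2.1]{li}, the $\tanh$ networks with one hidden layer of width $n$ are an example. We call the elements of $\bigcup_nA_n$ networks.

\subsection{The augmented Lagrangian iteration}

Fix a penalty parameter $\beta>0$ and a step size $\eta>0$. The loss functionals of \cite{son} are
\begin{equation}\label{loss}
\begin{aligned}
J(w)&=\|Nw-f\|_{L^2(Q)}^2+\beta\|Tw-g\|^2,\\
L_n(w)&=J(w)+\langle\lambda_n,Tw-g\rangle .
\end{aligned}
\end{equation}
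For the Klein--Gordon equation we also consider the \emph{reinforced loss}, in which $J$ is replaced everywhere by
\begin{equation}\label{reinforced}
\|Nw-f\|_{L^2(Q)}^2+\beta\|Tw-g\|^2+\mu\|w-u\|_{L^k(\Gamma)}^k,\qquad \mu>0 .
\end{equation}
The new term involves only the given data $u|_\Gamma$ and contains no derivatives. We use it only where we say so.

\begin{definition}
A \emph{run} with tolerances $\delta_n\ge0$ and initial multiplier $\lambda_1\in Y$ is a sequence $u_n\in A_n$ such that
\[
L_n(u_n)\le\inf_{A_n}L_n+\delta_n,\qquad \lambda_{n+1}=\lambda_n+\eta(Tu_n-g).
\]
We write
\[
\varepsilon_n=\Big(\inf_{A_n}J\Big)^{1/2},\qquad
\sigma_n=\Big(L_n(u_n)+\frac{\|\lambda_n\|^2}{4\beta}\Big)^{1/2}.
\]
\end{definition}

Since $J$ is continuous on $X$ and $J(u)=0$, we always have $\varepsilon_n\to0$. Completing the square gives $L_n\ge-\|\lambda_n\|^2/(4\beta)$, so $\sigma_n$ is well defined.

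\subsection{General statements on convergence}

We work under any one of the following conditions.
\begin{itemize}
\item[(C1)] $\eta<2\beta$ and $\sum_n(\varepsilon_n+\delta_n)<\infty$.
\item[(C2)] $\eta<2\beta$, $\delta_n\to0$, and $\|\lambda_n\|$ has a finite limit.
\item[(C3)] $\eta<4\beta$ and $\sigma_n\to0$.
\end{itemize}
Condition (C2) contains the setting of \cite{son}, where $\|\lambda_n\|$ decreases. Condition (C1) does not refer to the iterates. Its requirement on $\varepsilon_n$ can always be met by letting the widths grow fast enough, and width $n$ suffices for smooth solutions (\ref{appA}). Condition (C3) is a computable stopping rule for the inner minimization.

\begin{theorem}\label{iteration}
For either loss, each of \textup{(C1)--(C3)} implies that $\lambda_n$ is bounded and $J(u_n)\to0$. Moreover, the following hold.
\begin{itemize}
\item[(i)] Under \textup{(C1)}, $\|\lambda_n\|\le\Lambda$ and $(2\eta-\eta^2/\beta)\sum_nJ(u_n)\le\Lambda^2$, where
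\[
\Lambda=\Big(\|\lambda_1\|^2+2\eta\sum_n(\varepsilon_n^2+\delta_n)\Big)^{1/2}+\frac{2\eta}{\sqrt\beta}\sum_n\varepsilon_n .
\]
\item[(ii)] With $\vartheta=|1-\eta/(2\beta)|$, every run satisfies
\[
J(u_n)^{1/2}\le\frac{\vartheta^{n-1}\|\lambda_1\|}{2\sqrt\beta}+\sigma_n+\frac{\eta}{2\beta}\sum_{i<n}\vartheta^{n-1-i}\sigma_i .
\]
\item[(iii)] If $\eta\ge4\beta$ and $\eta\sum_n\sigma_n<\sqrt\beta\,\|\lambda_1\|$, then $\liminf_n J(u_n)>0$.
\end{itemize}
\end{theorem}

The next lemma is a converse. It shows that the multiplier does not exclude bad sequences with vanishing loss.

\begin{lemma}\label{insert}
Let $\eta<2\beta$, and let $w_j$ be networks with $J(w_j)\le4^{-j}$.
\begin{itemize}
\item[(i)] If $\sum_n\varepsilon_n<\infty$, then for every $\lambda_1$ there is a run satisfying \textup{(C1)} that has a tail of $(w_j)$ as a subsequence.
\item[(ii)] If $(A_n)$ is replaced by a suitable subsequence and $\lambda_1$ is suitably chosen, then $u_n=w_n$ is itself a run satisfying \textup{(C1)}, \textup{(C2)} and \textup{(C3)}.
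\end{itemize}
\end{lemma}

\section{Convergence Analysis}\label{sec3}

We first state a stability estimate for each equation and then deduce the main theorem. All deferred proofs are in \ref{appB}. For $w\in X$, put
\[
e=w-u,\qquad \rho=\|Nw-f\|_{L^2(Q)}+\|Tw-g\| .
\]
No constant below depends on $w$.

\begin{lemma}[cf.\ \cite{mz,zmm,ggm}]\label{helm}
For the Helmholtz equation, $\|e\|_{H^{1/2}(\Omega)}\le C\rho$.
\end{lemma}

For the Burgers equation, the usual energy identity contains the boundary values of $e^3$ and $ee_x$, which the loss does not control. We avoid them by first proving a scale-invariant estimate with the Green function.

\begin{theorem}\label{burgers}
For the Burgers equation there is $\rho_*>0$ such that, whenever $\rho\le\rho_*$,
\begin{equation}\label{B1}
\|e\|_{L^pL^q}\le C_q\,\rho\qquad\text{for }1<q<\infty,\quad \frac2p+\frac1q=1,
\end{equation}
and, with $\omega(x)=x(1-x)$,
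\begin{equation}\label{B2}
\|\sqrt\omega\,e\|_{L^\infty L^2}+\|\sqrt\omega\,e_x\|_{L^2(Q)}+\|e\|_{L^2H^{1/2}}\le C\rho .
\end{equation}
The constants depend only on $\nu$, $\tau$ and $\|u\|_{L^\infty(Q)}$, and $C_q$ also on $q$.
\end{theorem}

For the Klein--Gordon equation, one more quantity has to be small.

\begin{theorem}\label{kg}
For the Klein--Gordon equation on $\Omega=(0,1)$, let $D=\rho+\|e\|_{L^k(\Gamma)}^k$. There is $D_*>0$ such that, whenever $D\le D_*$,
\[
\|e\|_{L^\infty L^q}\le C\big(\|e\|_{L^q(\Gamma)}+D\big)\qquad\text{for }1\le q\le\infty .
\]
\end{theorem}

We can now state the main result.

\begin{theorem}\label{main}
Let $(u_n)$ be a run satisfying one of \textup{(C1)--(C3)}, and put $e_n=u_n-u$ and $\rho_n=J(u_n)^{1/2}$. Then $\rho_n\to0$, and the following statements hold, the inequalities for all large $n$.
\begin{itemize}
\item[(a)] For the Helmholtz equation, $\|e_n\|_{H^{1/2}(\Omega)}\le C\rho_n$.
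\item[(b)] For the Burgers equation, each norm of $e_n$ in \eqref{B1} and \eqref{B2} is at most $C\rho_n$. In particular, $u_n\to u$ strongly in $L^3(Q)\cap L^2H^{1/2}$.
\item[(c)] For the Klein--Gordon equation on $(0,1)$, if $\{|u_n|^k\}$ is uniformly integrable on $\Gamma$, then $u_n\to u$ in $L^\infty L^k$. If $(u_n)$ is bounded in $L^r(\Gamma)$ with $k<r\le2k-2$, then
\[
\|e_n\|_{L^\infty L^2}\le C\rho_n^{2(r-k)/(r-2)},
\]
where $C$ depends on this bound. The exponent equals $1$ for $r=2k-2$.
\item[(d)] For the Klein--Gordon equation on $(0,1)$ with the reinforced loss \eqref{reinforced}, and with no bound on the traces, $u_n\to u$ in $L^\infty L^k$ and $\|e_n\|_{L^\infty L^2}\le C\rho_n$.
\end{itemize}
Every error bounded here by $C\rho_n$ is square summable under \textup{(C1)}. Under \textup{(C3)}, it decays geometrically if $\sigma_n$ does.
\end{theorem}

\begin{proof}
Theorem \ref{iteration} gives $\rho_n\to0$ and the last two assertions. For $w=u_n$ we have $\rho\le(1+\beta^{-1/2})\rho_n$. Hence (a) follows from Lemma \ref{helm}, and (b) follows from Theorem \ref{burgers}.

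For (c), note that $e_n\to0$ in $L^2(\Gamma)$. By Vitali's theorem, uniform integrability gives $e_n\to0$ in $L^k(\Gamma)$, and Theorem \ref{kg} applies with $q=k$. Under the $L^r$ bound, H\"older's inequality with $\theta=(r-k)/(r-2)\le1/2$ gives
\[
\|e_n\|_{L^k(\Gamma)}^k\le\|e_n\|_{L^2(\Gamma)}^{2\theta}\|e_n\|_{L^r(\Gamma)}^{r(1-\theta)}\le C\rho_n^{2\theta},
\]
and we apply Theorem \ref{kg} with $q=2$.

For (d), we have $\|e_n\|_{L^k(\Gamma)}^k\le\rho_n^2/\mu$, and we apply Theorem \ref{kg} with $q=k$ and with $q=2$.
\end{proof}

\begin{remark}
Theorem \ref{main} recovers the main theorem of \cite{son}. For the Klein--Gordon equation, the derivative bounds assumed there imply a bound in $L^\infty(\Gamma)$, so (c) applies with a linear rate. For all three equations, the iterates are bounded in the Sobolev spaces of \cite{son} under the assumptions made there, and convergence in $L^2(Q)$ then implies weak convergence in those spaces.
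\end{remark}

\section{Counterexamples}\label{sec4}

In this section, $J$ is the standard loss \eqref{loss}, and $\beta$ and $\eta$ are any numbers with $0<\eta<2\beta$.

\subsection{Klein--Gordon equation}

The first result holds in every dimension and for every solution $u$.

\begin{theorem}\label{density}
Consider the Klein--Gordon equation on a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge1$, and let $2\le q<k$. For every $v\in L^q(Q)$ and every $\epsilon>0$, there is a network $w$ with $\|w-v\|_{L^q(Q)}<\epsilon$ and
\[
\|Nw-f\|_{L^\infty(Q)}+\|w-u\|_{L^q(\Gamma)}+\|(w-u)_t(0,\cdot)\|_{L^\infty(\Omega)}<\epsilon .
\]
\end{theorem}

Thus the lower semicontinuous envelope of $J$ on $L^q(Q)$ is identically zero. The same is true if the $L^k$ norm in \eqref{reinforced} is replaced by the $L^q$ norm, so the exponent in \eqref{reinforced} is the smallest possible.

\begin{corollary}\label{runs}
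In the setting of Theorem \ref{density}, the following hold.
\begin{itemize}
\item[(i)] If $\sum_n\varepsilon_n<\infty$, then for every $\lambda_1$ there is a run satisfying \textup{(C1)} that has every element of $L^q(Q)$ as a strong limit point.
\item[(ii)] For every $v\in L^q(Q)$, there is a run along a subsequence of $(A_n)$ that satisfies \textup{(C1)--(C3)} and converges to $v$ in $L^q(Q)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), let $(v_j)$ be dense in $L^q(Q)$. For (ii), let $v_j=v$. Theorem \ref{density} gives networks $w_j$ with $\|w_j-v_j\|_{L^q(Q)}\le2^{-j}$ and $J(w_j)\le4^{-j}$. Apply the corresponding part of Lemma \ref{insert}.
\end{proof}

Part (i) applies to the cubic benchmark of \cite{son}, with networks of width $n$, $\lambda_1=0$, and $\beta$ as large as we like. The next result excludes the endpoint $r=k$ in Theorem \ref{main}(c).

\begin{proposition}\label{endpoint}
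For the Klein--Gordon equation on $(0,1)$, there is a run along a subsequence of $(A_n)$ that satisfies \textup{(C1)--(C3)}, is bounded in $L^k(\Gamma)$, and converges in $L^2(Q)$ to a function different from $u$.
\end{proposition}

\subsection{Viscous Burgers equation}

Here the penalty cannot be weakened, and the norms of the error cannot be strengthened within their scales.

\begin{proposition}\label{sharpB}
Consider the Burgers equation with $f=0$ and $g=0$, so that $u=0$.
\begin{itemize}
\item[(i)] There are smooth functions $w_j$ with $Nw_j=0$ and $\|w_j\|_{L^r(\Gamma)}\to0$ for all $1\le r<2$ that converge locally uniformly in $Q$ to a nonzero function.
\item[(ii)] Let $Z=L^pL^q$ with $2/p+1/q<1$, or $Z=L^2H^s$ with $s>1/2$. If $\sum_n\varepsilon_n<\infty$, there is a run satisfying \textup{(C1)} that is unbounded in $Z$.
\end{itemize}
\end{proposition}

\section{Conclusions}\label{sec5}

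The three equations of \cite{son} behave differently once the derivative bounds are removed. For the Helmholtz and Burgers equations, AL-PINNs still converge, strongly and with rates. For the Klein--Gordon equation they can approach any function, and in one dimension an $L^k$ penalty is the weakest Lebesgue penalty that prevents this.

Like \cite{son}, we have considered exact integrals and quasi-minimizers. We do not analyze quadrature or gradient descent, and we do not claim that a particular optimizer finds the networks of Section \ref{sec4}. We have not determined whether $\delta_n\to0$ alone can replace (C1)--(C3) when $\eta<2\beta$, or which penalty is critical for the Klein--Gordon equation when $d\ge2$.

\appendix

\section{PDEs and Loss Functions}\label{appA}

After an affine change of variables, the three benchmarks of \cite{son} are instances of \eqref{pde}. Their solutions are smooth. For the Helmholtz equation, the solution is $\sin(\pi x)\sin(4\pi y)$. For the cubic Klein--Gordon equation, it is $x\cos(5\pi t)+(tx)^3$. For the Burgers equation with initial value $-\sin(\pi x)$, it is the Cole--Hopf transform of a positive, smooth, periodic solution of the heat equation.

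We check that $\sum_n\varepsilon_n<\infty$ for either loss when $u$ is smooth and $A_n$ consists of the $\tanh$ networks with one hidden layer of width $n$. The argument is Mhaskar's \cite{mhaskar}. Let $z\in\R^l$ be the input variable, and choose $b$ with $\tanh^{(i)}(b)\ne0$ for all $i\ge0$. Then
\[
\tanh^{(|\alpha|)}(b)\,z^\alpha=\partial_a^\alpha\tanh(a\cdot z+b)\big|_{a=0}.
\]
Replace the derivatives by forward differences on the grid $h\{0,\dots,s\}^l$ and let $h\to0$. This shows that every polynomial of degree at most $s$ lies in the $C^2(\bar Q)$ closure of $A_n$ for $n=(s+1)^l$. By Jackson's theorem, these polynomials approximate $u$ in $C^2(\bar Q)$ faster than any power of $1/s$. Since $J(w)^{1/2}\le C\|w-u\|_{C^2(\bar Q)}$ near $u$, the numbers $\varepsilon_n$ decay faster than any power of $1/n$.

\section{Proof of Theorems}\label{appB}

\subsection*{The multiplier iteration}

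\begin{proof}[Proof of Theorem \ref{iteration}]
Put $r_n=Tu_n-g$ and $c=2\eta-\eta^2/\beta$. Since $\beta\|Tw-g\|^2\le J(w)$ for all $w$, we have
\[
L_n(u_n)\le\varepsilon_n^2+\beta^{-1/2}\varepsilon_n\|\lambda_n\|+\delta_n
\]
and
\[
\|\lambda_{n+1}\|^2-\|\lambda_n\|^2=2\eta\big(L_n(u_n)-J(u_n)\big)+\eta^2\|r_n\|^2\le2\eta L_n(u_n)-cJ(u_n).
\]
Therefore
\begin{equation}\label{fejer}
\|\lambda_{n+1}\|^2+cJ(u_n)\le\|\lambda_n\|^2+2\eta\big(\varepsilon_n^2+\delta_n+\beta^{-1/2}\varepsilon_n\|\lambda_n\|\big).
\end{equation}
Under (C2), $c>0$ and \eqref{fejer} gives $J(u_n)\to0$.

Under (C1), write $\Lambda=a+b$ for the two terms defining $\Lambda$. Summing \eqref{fejer} yields
\[
\|\lambda_{M+1}\|^2+c\sum_{n\le M}J(u_n)\le a^2+b\max_{n\le M}\|\lambda_n\| .
\]
Since $\|\lambda_1\|\le\Lambda$ and $a^2+b\Lambda\le\Lambda^2$, induction on $M$ proves (i).

Next, let $F_n=J(u_n)-\beta\|r_n\|^2\ge0$. Then $\sigma_n^2=F_n+\beta\|r_n+\lambda_n/(2\beta)\|^2$. The update rule and the triangle inequality in $\R\times Y$ give
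\[
\Big\|\lambda_{n+1}-\Big(1-\frac{\eta}{2\beta}\Big)\lambda_n\Big\|\le\frac{\eta\sigma_n}{\sqrt\beta},\qquad
\Big|J(u_n)^{1/2}-\frac{\|\lambda_n\|}{2\sqrt\beta}\Big|\le\sigma_n .
\]
Iterating the first inequality and inserting the result in the second proves (ii). Under (C3) we have $\vartheta<1$, so $\lambda_n\to0$ and $J(u_n)\to0$. If $\eta\ge4\beta$, then $\vartheta\ge1$, so $\|\lambda_n\|\ge\|\lambda_1\|-\eta\beta^{-1/2}\sum_i\sigma_i$ for all $n$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{insert}]
(i) Let $\Lambda$ be the constant of Theorem \ref{iteration}(i), with $\sum_n\delta_n$ replaced by $3$. Put $s_j=J(w_j)+\Lambda\|Tw_j-g\|$ and choose $j_0$ with $\sum_{j\ge j_0}s_j\le1$. We use ordinary steps, in which $u_n$ is any quasi-minimizer with tolerance $2^{-n}$, and one special step for each $j\ge j_0$, in which $u_n=w_j$ and the tolerance is $s_j+2^{-j}$. These tolerances sum to at most $3$.

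Suppose that the special steps with index less than $j$ have been made. If we continued forever with ordinary steps, Theorem \ref{iteration} would give $\|\lambda_n\|\le\Lambda$ and $J(u_n)\to0$. Hence $L_n(u_n)\to0$ and $\inf_{A_n}L_n\to0$. After finitely many ordinary steps, we therefore reach an index $n$ with
\[
w_j\in A_n,\qquad\|\lambda_n\|\le\Lambda,\qquad\inf_{A_n}L_n\ge-2^{-j}.
\]
Since $L_n(w_j)\le s_j$, the special step $u_n=w_j$ is allowed at this index. This completes the induction.

(ii) Pass to a subsequence of the classes such that $w_n\in A_n$. Then $\varepsilon_n\le2^{-n}$. The multipliers $\lambda_n=-\eta\sum_{j\ge n}(Tw_j-g)$ satisfy the update rule, and $\|\lambda_n\|=O(2^{-n})$. Hence $\sigma_n=O(2^{-n})$, and we may take $\delta_n=\sigma_n^2$.
\end{proof}

\subsection*{The Helmholtz equation}

\begin{proof}[Proof of Lemma \ref{helm}]
On a bounded Lipschitz domain with connected boundary, every harmonic function $h\in H^1(\Omega)$ satisfies $\|h\|_{H^{1/2}(\Omega)}\le C\|h\|_{L^2(\partial\Omega)}$; see \cite[Section 5]{jk}. Write $e=h+z$, with $h$ harmonic and $z\in H_0^1(\Omega)$. Then $(\Delta+\kappa^2)z=Nw-f-\kappa^2h$. By the Fredholm alternative, $\|z\|_{H^1}\le C(\|Nw-f\|_{L^2}+\|h\|_{L^2})\le C\rho$.
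\end{proof}

\subsection*{The viscous Burgers equation}

We use the kernels
\begin{gather*}
K(t,x)=(4\pi\nu t)^{-1/2}\exp\Big(-\frac{x^2}{4\nu t}\Big),\qquad
\Theta(t,x)=\sum_{j\in\mathbb Z}K(t,x+2j),\\
G(t,x,y)=\Theta(t,x-y)-\Theta(t,x+y).
\end{gather*}
Thus $G$ is the Dirichlet Green function of $\partial_t-\nu\partial_x^2$ on $(0,1)$. The function $\Theta-K$ is nonnegative, even in $x$, and smooth on $[0,\tau]\times[-3/2,3/2]$. By the scaling of $K$, for $0<t\le\tau$ and $1\le q\le\infty$,
\begin{equation}\label{kernel}
\|\Theta(t)\|_{L^q(-1,1)}\le Ct^{-\frac12+\frac1{2q}},\qquad
\|\Theta_x(t)\|_{L^q(-1,1)}\le Ct^{-1+\frac1{2q}} .
\end{equation}
We also use the Hardy--Littlewood theorem on fractional integrals \cite{hlp}: for $0<\alpha<1/2$, the operator $I_\alpha\phi(t)=\int_0^t(t-s)^{\alpha-1}\phi(s)\,ds$ maps $L^2(0,t_0)$ to $L^p(0,t_0)$, where $1/p=1/2-\alpha$, with a bound independent of $t_0$.

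\begin{proof}[Proof of Theorem \ref{burgers}]
\emph{Step 1: an integral inequality.} With $R=Nw-f$, the error satisfies
\begin{equation}\label{erreq}
e_t-\nu e_{xx}+\big(ue+\tfrac12e^2\big)_x=R .
\end{equation}
Green's representation formula holds for smooth functions, and hence on $X$ by density. We integrate the flux by parts, using $G=0$ at $y=0,1$, and obtain
\begin{align*}
e(t,x)={}&\int_0^1G(t,x,y)e(0,y)\,dy\\
&+\int_0^t\!\!\int_0^1\Big[G(t-s,x,y)R(s,y)+G_y(t-s,x,y)\big(ue+\tfrac12e^2\big)(s,y)\Big]dy\,ds\\
&+\nu\int_0^t\big[G_y(t-s,x,0)e(s,0)-G_y(t-s,x,1)e(s,1)\big]ds .
\end{align*}
Put
\[
E(t)=\|e(t)\|_{L^2},\qquad H(t)=\|R(t)\|_{L^1}+|e(t,0)|+|e(t,1)| .
\]
Then $E$ is continuous and $\|H\|_{L^2(0,\tau)}\le C\rho$. Apply \eqref{kernel}, with Young's inequality for the first term and Minkowski's inequality for the others. For $1<q<\infty$, this gives
\begin{equation}\label{integral}
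\|e(t)\|_{L^q}\le C\rho\,t^{-(\frac14-\frac1{2q})_+}+C\,I_{1/(2q)}\big(H+E+E^2\big)(t).
\end{equation}

\emph{Step 2: the case $q=2$.} For $a>0$, let $E_a(t)=\exp(-at)E(t)$ and $k_a(t)=t^{-3/4}\exp(-at)$. By \eqref{integral},
\[
E_a(t)\le C\rho+CI_{1/4}(H+E^2)(t)+C\int_0^tk_a(t-s)E_a(s)\,ds,
\]
with $C$ independent of $a$. Fix $a$ so large that $C\|k_a\|_{L^1(0,\infty)}\le1/2$. Take the norm in $L^4(0,t)$ and absorb the last term. Since $I_{1/4}$ maps $L^2$ to $L^4$, the function $V(t)=\|E\|_{L^4(0,t)}$ satisfies
\[
V(t)\le C_1\big(\rho+V(t)^2\big),\qquad0\le t\le\tau,
\]
where $C_1\ge1$ depends only on $\nu$, $\tau$ and $\|u\|_{L^\infty}$. Let $\rho_*=1/(8C_1^2)$. For $\rho\le\rho_*$, this inequality excludes the value $V(t)=1/(2C_1)$. Since $V$ is continuous and $V(0)=0$, we have $V<1/(2C_1)$ on $[0,\tau]$. Hence $V(\tau)\le2C_1\rho$.

It follows that $\|H+E+E^2\|_{L^2(0,\tau)}\le C\rho$. For $1/p=1/2-1/(2q)$ we have $1/p>(\frac14-\frac1{2q})_+$, so the first term in \eqref{integral} is in $L^p(0,\tau)$. The Hardy--Littlewood theorem now gives \eqref{B1}. In particular, $\|e\|_{L^3(Q)}\le C\rho$.

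\emph{Step 3: a weighted energy estimate.} Multiply \eqref{erreq} by $\omega e$ and integrate over $(0,1)$. Since $\omega(0)=\omega(1)=0$, $\omega'(0)=-\omega'(1)=1$ and $\omega''=-2$, we get
\begin{align*}
&\frac12\frac{d}{dt}\int\omega e^2+\nu\int\omega e_x^2+\nu\int e^2\\
&\qquad=\frac\nu2\big(e(t,0)^2+e(t,1)^2\big)+\int\Big(\omega Re+\omega'ue^2+\omega uee_x+\frac13\omega'e^3\Big).
\end{align*}
We bound $|\omega uee_x|$ by $\frac\nu2\omega e_x^2+Ce^2$ and absorb the first part. By Step 2 and $\rho\le1$, all remaining terms on the right have $L^1(0,\tau)$ norm at most $C\rho^2$. Integration in time bounds the first two norms in \eqref{B2}.

For the third norm, let $[\phi]^2=\iint_{0<x<y<1}|\phi(y)-\phi(x)|^2(y-x)^{-2}\,dy\,dx$. Hardy's inequality in $y$ gives
\[
[\phi]^2\le4\int_0^1\!\!\int_x^1\phi'(y)^2\,dy\,dx=4\int_0^1y\,\phi'(y)^2\,dy .
\]
By reflection, the same bound holds with the weight $1-y$. Split $\phi=\phi_1+\phi_2$, with $\phi_1'$ supported in $[0,1/2]$ and $\phi_2'$ supported in $[1/2,1]$. Applying one bound to each part gives $[\phi]^2\le16\int\omega\phi'^2$. We take $\phi=e(t)$ and integrate in time.
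\end{proof}

\begin{proof}[Proof of Proposition \ref{sharpB}]
For $0<a\le1$ and $0<\ell\le1/2$, define
\[
w_{a,\ell}(t,x)=-2\nu\,\frac{a\,\Theta_x(t,x+\ell)}{1+a\,\Theta(t,x+\ell)} .
\]
This function is smooth on $\bar Q$ and vanishes at $t=0$. By the Cole--Hopf transformation, $Nw_{a,\ell}=0$. We have $\Theta_x(t,1)=0$, $(\Theta-K)_x(t,0)=0$ and $-2\nu K_x=xK/t$. Hence, for $0<\theta\le1$,
\[
|w_{a,\ell}(t,1)|\le Ca\ell,\qquad |w_{a,\ell}(t,0)|\le\frac\ell t\big(aK(t,\ell)\big)^\theta+Ca\ell .
\]
Substitute $t=\ell^2t'$ and use $K(\ell^2t',\ell)=\ell^{-1}K(t',1)$. Since $K(t',1)^\theta/t'$ belongs to $L^r(0,\infty)$ for all $r\ge1$, we obtain
\begin{equation}\label{trace}
\|w_{a,\ell}\|_{L^r(\Gamma)}\le C_{r,\theta}\big(a^\theta\ell^{2/r-1-\theta}+a\ell\big).
\end{equation}

(i) Take $a=1$ and let $\ell\to0$. For $r<2$, choose $0<\theta<2/r-1$ in \eqref{trace}. Then the traces tend to zero in $L^r(\Gamma)$, while $w_{1,\ell}\to-2\nu\Theta_x/(1+\Theta)\not\equiv0$ locally uniformly in $Q$.

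(ii) We may assume $s<1$. Take $a=\alpha\ell$ with $0<\alpha\le1$. By \eqref{trace} with $r=2$ and $\theta=1$, we have $J(w_{a,\ell})\le C\alpha^2$, uniformly in $\ell$. As $\ell\to0$,
\[
\ell\,w_{a,\ell}(\ell^2t,\ell x)\to\frac{x+1}{t}\cdot\frac{\alpha K(t,x+1)}{1+\alpha K(t,x+1)}\qquad\text{in }C^1([1,2]\times[0,1]).
\]
The limit is positive and is not constant in $x$. Restricting to $(\ell^2,2\ell^2)\times(0,\ell)$, we find for small $\ell$ that
\[
\|w_{a,\ell}\|_{L^pL^q}\ge c_\alpha\ell^{2/p+1/q-1},\qquad\|w_{a,\ell}\|_{L^2H^s}\ge c_\alpha\ell^{1/2-s},
\]
with $c_\alpha>0$. Choose first $\alpha$ and then $\ell$ small, and approximate in $C^2(\bar Q)$. This gives networks $w_j$ with $J(w_j)\le4^{-j}$ and $\|w_j\|_Z\ge j$. Now apply Lemma \ref{insert}(i).
\end{proof}

\subsection*{The Klein--Gordon equation}

For a function of $x\in(0,1)$, a tilde denotes its odd $2$-periodic extension. Put
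\[
\mathcal WS(t,x)=\frac12\int_0^t\int_{x-t+s}^{x+t-s}\tilde S(s,x')\,dx'\,ds .
\]
For $S\in L^1(Q)$, the function $\mathcal WS$ is continuous, $\Box\mathcal WS=S$ in $Q$, and
\begin{equation}\label{duhamel}
\|\mathcal WS(t)\|_{L^\infty}\le C\int_0^t\|S(s)\|_{L^1}\,ds .
\end{equation}

\begin{proof}[Proof of Theorem \ref{kg}]
We have $\Box e=S$, where $S=Nw-f-me-\gamma((u+e)^k-u^k)$. Hence
\begin{equation}\label{source}
|S|\le|Nw-f|+C(|e|+|e|^k).
\end{equation}
Let $h_j(t)=e(t,0)$ for even $j$ and $h_j(t)=e(t,1)$ for odd $j$, with $h_j(t)=0$ for $t<0$. At $x=j$, the function $\tilde e$ jumps by $2(-1)^jh_j(t)$, and its one-sided $x$-derivatives agree. Thus, as distributions on $(0,\tau)\times\R$,
\[
\Box\tilde e=\tilde S-2\sum_{j\in\mathbb Z}(-1)^jh_j(t)\,\delta'(x-j).
\]
D'Alembert's formula gives $e=y+z$ almost everywhere, where
\begin{align*}
y(t,x)&=\frac{\tilde e(0,x+t)+\tilde e(0,x-t)}2+\sum_{j\in\mathbb Z}(-1)^j\sgn(x-j)\,h_j(t-|x-j|),\\
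z(t,x)&=\frac12\int_{x-t}^{x+t}\tilde e_t(0,x')\,dx'+\mathcal WS(t,x).
\end{align*}
Only the terms with $|j|\le\tau+1$ contribute in $Q$, so
\begin{equation}\label{free}
\|y\|_{L^\infty L^q}\le C\|e\|_{L^q(\Gamma)},\qquad1\le q\le\infty .
\end{equation}
The function $V(t)=\|z(t)\|_{L^\infty}$ is continuous and $V(0)=0$. By \eqref{duhamel}, \eqref{source}, and \eqref{free} with $q=1$ and $q=k$,
\[
V(t)\le C_2D+C_2\int_0^t\big(V+V^k\big)\,ds .
\]
As long as $V\le1$, Gr\"onwall's inequality gives $V\le C_2D\exp(2C_2\tau)$. Choose $D_*$ so that this is at most $1/2$. By continuity, the bound then holds on all of $[0,\tau]$. Together with \eqref{free}, it proves the theorem.
\end{proof}

We turn to Theorem \ref{density}, where $d\ge1$ is arbitrary. The idea is that a train of thin pulses can be small in $L^q$ while its $k$-th power acts as a force of order one. Forces produced in this way are then used to support pulses with more general amplitudes, and eventually every force is produced.

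\begin{proof}[Proof of Theorem \ref{density}]
By H\"older's inequality, we may assume $k-1\le q<k$. We write $\|\cdot\|_\infty$ for the norm of $C(\bar Q)$, and set
\[
\tn w=\sup_{0\le t\le\tau}\|w(t)\|_{L^q(\Omega)}+\|w\|_{L^q((0,\tau)\times\partial\Omega)}+\|w_t(0,\cdot)\|_{L^\infty(\Omega)} .
\]

\emph{Step 1: a closed group of forces.} Let $\mathcal D$ be the set of all $h\in C(\bar Q)$ with the following property: for every smooth $v$ and every $\epsilon>0$, there is a smooth $w$ such that
\[
\tn{w-v}+\|Nw-Nv-h\|_\infty<\epsilon .
\]
The set $\mathcal D$ contains $0$ and is closed in $C(\bar Q)$. It is closed under addition, since the definition can be applied twice in succession. It is closed under $h\mapsto-h$, since $N(-w)=-Nw$. We will show that $\mathcal D=C(\bar Q)$.

Use the coordinates $\xi=x_1+t$, $\zeta=x_1-t$ and $y=(x_2,\dots,x_d)$, where $y$ is absent if $d=1$. Then
\[
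\Box=-4\partial_\xi\partial_\zeta-\Delta_y .
\]
The reflection $P^*(t,x)=P(-t,x)$ exchanges $\xi$ and $\zeta$ and commutes with $\Box$. For $j\ge0$, let $\mathcal P_j$ be the set of products $b(\zeta,y)\phi(\xi)$, where $b$ is a polynomial of total degree at most $j$ and $\phi\in C^\infty(\R)$. Let $\mathcal E_j$ be the vector space of finite sums of functions $P+P^*$ with $P\in\mathcal P_j$, and let $\mathcal E_{-1}=\{0\}$. Since $\Box(b\phi)=-4b_\zeta\phi'-(\Delta_yb)\phi$, we have
\begin{equation}\label{lower}
\Box\,\mathcal E_j\subset\mathcal E_{j-1}.
\end{equation}

\emph{Step 2: removing oscillations.} Let $a$ be smooth, and let $\Psi_1,\Psi_2$ be smooth $1$-periodic functions with means $\bar\Psi_1,\bar\Psi_2$. We claim that there are smooth functions $z_M$ such that, as $M\to\infty$,
\begin{equation}\label{corrector}
\begin{gathered}
\|z_M\|_\infty+\|\partial_tz_M(0,\cdot)\|_{L^\infty(\Omega)}=O(1/M),\\
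\big\|\Box z_M-a\big(\Psi_1(M\xi)\Psi_2(M\zeta)-\bar\Psi_1\bar\Psi_2\big)\big\|_\infty=O(1/M).
\end{gathered}
\end{equation}
Write $\Psi_i=\bar\Psi_i+\chi_i'$ with $\chi_i$ smooth and periodic. The function to be matched is
\[
a\bar\Psi_2\chi_1'(M\xi)+a\bar\Psi_1\chi_2'(M\zeta)+a\chi_1'(M\xi)\chi_2'(M\zeta).
\]
For the first term, take $z=M^{-1}B\chi_1(M\xi)$, where
\[
B(\xi,\zeta,y)=-\frac{\bar\Psi_2}4\int_\xi^\zeta a(\xi,s,y)\,ds .
\]
Then $\Box z=a\bar\Psi_2\chi_1'(M\xi)+M^{-1}(\Box B)\chi_1(M\xi)$. At $t=0$ we have $\xi=\zeta$ and $B=0$, so $\partial_tz=M^{-1}B_t\chi_1(M\xi)$ there. The second term is treated in the same way, with $\xi$ and $\zeta$ exchanged. For the third term, take $z=-\frac14M^{-2}a\,\chi_1(M\xi)\chi_2(M\zeta)$. This function is $O(1/M)$ in $C^1(\bar Q)$, and $\Box z=a\chi_1'(M\xi)\chi_2'(M\zeta)+O(1/M)$. The sum of the three correctors satisfies \eqref{corrector}.

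\emph{Step 3: producing a $k$-th power.} Suppose that $j\ge0$ and $\mathcal E_{j-1}\subset\mathcal D$. We show that
\begin{equation}\label{power}
h=\gamma\big(P^k+(P^*)^k\big)\in\mathcal D\qquad\text{for every }P\in\mathcal P_j .
\end{equation}
Fix a smooth $v$ and $\epsilon>0$, and let $0<\alpha\le1$. Since $q<k$, a sufficiently narrow periodic bump gives a smooth $1$-periodic function $\psi\ge0$ with
\[
\int_0^1\psi^k=1,\qquad\|\psi\|_{L^q(0,1)}\le\alpha .
\]
Since $q\ge k-1$, the means of its powers satisfy $\overline{\psi^i}\le\alpha$ for $1\le i\le k-1$. For $M\ge1$, put
\[
U=P\,\psi(M\xi)+P^*\psi(M\zeta).
\]
Then $U\in\mathcal E_j$. In particular, $U$ is even in $t$, so $U_t(0,\cdot)=0$. On any interval $I$ we have $\int_I\psi(Ms)^q\,ds\le(|I|+1)\alpha^q$. We integrate first in $x_1$ on $\Omega$, and first in $t$ on $(0,\tau)\times\partial\Omega$, to obtain
\[
\tn U\le C\alpha .
\]
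In this step, $C$ is independent of $\alpha$ and $M$, and $C_\alpha$ is independent of $M$.

By the multinomial theorem,
\begin{align*}
N(v+U)-Nv-\Box U&=mU+\gamma\big((v+U)^k-v^k\big)\\
&=\sum_{1\le i+l\le k}a_{il}\,\psi(M\xi)^i\,\psi(M\zeta)^l .
\end{align*}
The coefficients $a_{il}$ are smooth and independent of $\alpha$ and $M$, with $a_{k0}=\gamma P^k$ and $a_{0k}=\gamma(P^*)^k$. For every other pair $(i,l)$ in the sum, $\overline{\psi^i}\;\overline{\psi^l}\le\alpha$. Hence
\[
\Big\|\sum_{i,l}a_{il}\,\overline{\psi^i}\;\overline{\psi^l}-h\Big\|_\infty\le C\alpha .
\]
Apply Step 2 to each term, let $z_M$ be the sum of the correctors, and set $v'=v+U-z_M$. Since $\|U\|_\infty\le C_\alpha$ and $\|z_M\|_\infty\le C_\alpha/M$, we have
\[
\|Nv'-N(v+U)+\Box z_M\|_\infty\le C_\alpha/M .
\]
Combining these estimates gives
\begin{equation}\label{onestep}
\tn{v'-v}+\|Nv'-Nv-\Box U-h\|_\infty\le C\alpha+C_\alpha/M .
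\end{equation}
Fix first $\alpha$ and then $M$ so that the right side is less than $\epsilon/2$.

The term $\Box U$ is not small in general, but by \eqref{lower} we have $-\Box U\in\mathcal E_{j-1}\subset\mathcal D$. Applying the definition of $\mathcal D$ at $v'$, we find a smooth $w$ with
\[
\tn{w-v'}+\|Nw-Nv'+\Box U\|_\infty<\epsilon/2 .
\]
Adding this to \eqref{onestep} proves \eqref{power}.

\emph{Step 4: saturation.} The polynomials $(s+i)^k$, $0\le i\le k$, form a basis of the polynomials of degree at most $k$. Hence there are real numbers $c_i$ with $s=\sum_ic_i(s+i)^k$ for all $s$. Since $k$ is odd, every $b\phi\in\mathcal P_j$ can therefore be written as
\[
b\phi=\sum_{i,l=0}^k\gamma P_{il}^k,\qquad P_{il}=\Big(\frac{c_ic_l}\gamma\Big)^{1/k}(b+i)(\phi+l)\in\mathcal P_j .
\]
By \eqref{power} and Step 1, $\mathcal E_{j-1}\subset\mathcal D$ implies $\mathcal E_j\subset\mathcal D$. By induction, $\mathcal E_j\subset\mathcal D$ for all $j$.

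Every polynomial is a finite sum of terms $b(\zeta,y)\xi^i$. Thus every polynomial that is even in $t$ lies in some $\mathcal E_j$. These polynomials form an algebra that contains the constants and separates the points of $\bar Q$, because $t\ge0$ on $\bar Q$. By the Stone--Weierstrass theorem, $\mathcal D=C(\bar Q)$.

\emph{Step 5: conclusion.} Given $v\in L^q(Q)$, choose a smooth $u'$ close to $u$ in $C^2(\bar Q)$. Then choose $\varphi\in C_c^\infty(Q)$ such that $v_0=u'+\varphi$ is close to $v$ in $L^q(Q)$. Note that $Tv_0=Tu'$. Since $f-Nv_0\in C(\bar Q)=\mathcal D$, there is a smooth $w$ for which $\tn{w-v_0}$ and $\|Nw-f\|_\infty$ are as small as we wish. This $w$ satisfies both inequalities of the theorem, and so does every network sufficiently close to it in $C^2(\bar Q)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{endpoint}]
Let $c>0$ be a constant, and put
\[
h=2\gamma c^k,\qquad S(z)=-h-mz-\gamma\big((u+z)^k-u^k\big).
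\]
The map $S$ is Lipschitz on $\{|z|\le1\}$. By \eqref{duhamel}, as long as the Picard iterates $z^{(i+1)}=\mathcal WS(z^{(i)})$, $z^{(0)}=0$, stay in this set, they satisfy
\[
\|(z^{(i+1)}-z^{(i)})(t)\|_{L^\infty}\le C|h|\,(Ct)^i/i! .
\]
For small $c$, they therefore stay in the set and converge to some $z\in C(\bar Q)$ with $z=\mathcal WS(z)$. Since $\Box z=S(z)$ and $S(0)=-h\ne0$, we have $z\not\equiv0$.

Choose $S_j\in C_c^\infty(Q)$ with $S_j\to S(z)$ in $L^2(Q)$, and put $z_j=\mathcal WS_j$. Then $z_j$ is smooth, $Tz_j=0$, and $z_j\to z$ uniformly. Consequently, $N(u+z_j)\to f-h$ in $L^2(Q)$. Approximating $u+z_j$ in $C^2(\bar Q)$, we obtain smooth functions $v_j$ such that
\[
v_j\to u+z\ \text{ uniformly},\qquad Tv_j\to g\ \text{ in }Y,\qquad Nv_j\to f-h\ \text{ in }L^2(Q).
\]

Now apply the construction leading to \eqref{onestep} with $v=v_j$, $q=k-1$ and $P=c$. In this case $U=c\,\psi(M\xi)+c\,\psi(M\zeta)$, so $\Box U=0$. Moreover, $\int_0^1\psi^k=1$ gives $\|U\|_{L^k(\Gamma)}\le Cc$, with $C$ independent of $j$, $\alpha$ and $M$. Choose $\alpha$ and $M$ so that both $\|z_M\|_\infty$ and the right side of \eqref{onestep} are at most $1/j$. The resulting functions $v_j'$ are bounded in $L^k(\Gamma)$, converge to $u+z$ in $L^2(Q)$, and satisfy $J(v_j')\to0$. Approximate them by networks in $C^2(\bar Q)$, pass to a subsequence with $J\le4^{-j}$, and apply Lemma \ref{insert}(ii).
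\end{proof}

\end{document}
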